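# Pointwise Replicable Agnostic Learning on General Domains: The Optimal Rate, Short Seeds, and the Need for Improper Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is pointwise replicable if retraining on fresh data with the same seed rarely changes its answer at any given point. Zhang determined the agnostic sample complexity of this task on countable domains, for improper learners with unlimited shared randomness. We address all three qualifications. First, countability is unnecessary. On any measurable space, every pointwise measurable class of VC dimension $d\ge1$ has sample complexity
$$\Theta\!\left(\frac{d}{\rho^2\alpha^2}+\frac{\log(1/\beta)}{\alpha^2}\right).$$
The best earlier bound for uncountable domains was $\widetilde O(d\rho^{-4}\alpha^{-7})$. Second, $O(\log(1/(\alpha\rho)))$ shared bits suffice if $d$ is replaced by $d+\log^2(1/\max\{\beta,\rho\})$. This budget is still optimal at every fixed confidence. Third, improper outputs are necessary. We give an explicit class of VC dimension two that has no proper pointwise replicable agnostic learner at any sample size.

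## 1 Introduction

Two runs of a learning algorithm can be equally accurate and still answer the same query differently. Pointwise replicability, introduced by Hopkins, Impagliazzo, and Ye [HIY26] as a relaxation of replicability [ILPS22], limits this effect. Two runs with independent samples and a common seed must disagree at each fixed point with probability at most $\rho$. Each run must also have excess risk at most $\alpha$, except with probability $\beta$.

Zhang [Zha26] proved that on countable domains the optimal number of examples is
$$\Theta\big(\alpha^{-2}[d\rho^{-2}+\log(1/\beta)]\big).\tag{1}$$
That theorem does not cover, for example, halfspaces under continuous distributions. For uncountable domains, and for finite seeds, the best general bound we know of is $\widetilde O(d\rho^{-4}\alpha^{-7})$ [HIY26, Theorem 1.13]. Proper learners attaining (1) were known for VC dimension one and for the full class on $d$ points [Zha26, Section 6].

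We prove (1) on arbitrary domains, under a standard measurability condition that every class on a countable domain satisfies. We also give a learner with a logarithmic seed. The table writes $\Lambda=\log(1/\max\{\beta,\rho\})$.

| Result | Domain | Shared bits | Examples |
|---|---|---|---|
| [HIY26] | arbitrary | finite | $\widetilde O(d\rho^{-4}\alpha^{-7})$ |
| [Zha26] | countable | unlimited | rate (1) |
| Theorem 2.2 | arbitrary | unlimited | rate (1) |
| Theorem 5.1 | arbitrary | $O(\log\frac1{\alpha\rho})$ | at most (1), with $d+\Lambda^2$ for $d$ |

Theorem 6.1 then shows that no general upper bound exists for proper learners, already in VC dimension two.

**Why general domains are difficult.** The countable-domain learner rounds a fractional predictor using an independent random phase at every point. On a continuum, such a family of phases is not jointly measurable. A partition fixed in advance does not help, because the distribution may concentrate in one cell. A partition computed from the data changes between runs, and this change affects both the query's phase and the global choice of a rounding.

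**Our construction and technical contributions.** We encode points as branches of a binary tree. The phase of a point is a weighted sum of shared random variables along its branch, with weights that depend smoothly on subtree masses. With $O(\alpha^{-2}\rho^{-2})$ examples, every phase is reproduced to within $O(\rho)$. The phases nevertheless behave as if they were independent down to mass $\alpha^2$ (Proposition 3.2).

Heavy atoms cannot be split by any phase construction. We handle them by adding an $\ell_2$ ball to the convex hull of the class. By convexity, the fluctuation of the ensemble on atoms is bounded by the risk improvement that this enlargement provides (Proposition 3.1). This replaces the weak and strong risk decomposition of [Zha26].

**Relation to earlier work.** Averaging independent learners comes from [HIY26]. Rotating arcs, selection by record times, the rotation estimate in Lemma D.2, the clipped histogram shift, and the lower bound come from [Zha26]. So does the confidence repair, which is related to [BBE+26]. Noarov and Roth [NR26] round with one seed per sample-defined cell in multicalibration, where a second run need not reproduce the cells.

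Section 5 uses the exponential mechanism [MT07] and Newman's method of shortening a public seed [New91]. Section 6 is motivated by the interior-point obstruction to private learning [BNSV15, ALMM19]. Its Hilbert-space step is Kalton's method of iterated weak limits [Kal07].

**Reading order.** Section 2 states the model and the rate. Sections 3 and 4 construct the optimal learner. Section 5 shortens the seed, and Section 6 gives the obstruction to proper learning. Proofs are in the appendices.

## 2 Model and optimal rate

Let $\mathcal X$ be a measurable space. Let $\mathcal H$ be a class of measurable functions $\mathcal X\to\{0,1\}$ of finite VC dimension $d\ge1$. We assume that $\mathcal H$ is *pointwise measurable*: every member is a pointwise limit of a sequence from one fixed countable subclass. This holds for every class on a countable domain, since $\{0,1\}^{\mathcal X}$ is then separable and metrizable.

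For a distribution $D$ on $\mathcal X\times\{0,1\}$, put $R(f)=\mathbb P\{f(X)\ne Y\}$ and $\mathrm{OPT}=\inf_{h\in\mathcal H}R(h)$. A learner is a jointly measurable map $(S,\omega,x)\mapsto A(S;\omega)(x)\in\{0,1\}$. Here $S$ consists of a fixed number of independent examples, and the seed $\omega$ is independent of $S$.

**Definition 2.1.** The learner is $(\alpha,\beta)$-*accurate* if $\mathbb P\{R(A(S;\omega))>\mathrm{OPT}+\alpha\}\le\beta$ for every $D$. It is $\rho$-*pointwise replicable* if, for every $D$ and every $x\in\mathcal X$,
$$\mathbb P\{A(S;\omega)(x)\ne A(S';\omega)(x)\}\le\rho,$$
where $S'$ is an independent copy of $S$. It is *proper* if its output always belongs to $\mathcal H$. Let $m_{\mathcal H}(\alpha,\beta,\rho)$ be the least budget of an accurate and pointwise replicable learner.

**Theorem 2.2 (Optimal sample complexity on every domain).** *There are universal $c,C>0$ such that, for all $\mathcal X,\mathcal H$ as above and all $\alpha,\beta,\rho\in(0,1/10)$,*
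$$c\alpha^{-2}\big(d\rho^{-2}+\log(1/\beta)\big)\le m_{\mathcal H}(\alpha,\beta,\rho)\le C\alpha^{-2}\big(d\rho^{-2}+\log(1/\beta)\big).$$

**Conventions used by the algorithms.** Replace $\mathcal H$ by its countable subclass $h_1,h_2,\dots$, allowing repetitions. By dominated convergence, $\mathrm{OPT}$ does not change. Then replace each $x$ by its code $(h_k(x))_{k\ge1}$. Thus for the upper bounds we may assume that $\mathcal H$ is countable and that $\mathcal X\subseteq\{0,1\}^{\mathbb N}$ has the trace of the Borel sigma field.

Let $\mu$ be the marginal of $X$. Define a signed measure $\nu$ and the atomic masses by
$$\nu(f)=\mathbb E[(2Y-1)f(X)],\qquad w_x=\mu(\{x\}),\qquad b_x=\nu(\{x\}).$$
Then $|\nu|\le\mu$. With $\nu^*=\sup_{h\in\mathcal H}\nu(h)$, we have $R(f)-\mathrm{OPT}=\nu^*-\nu(f)$. Hats denote empirical quantities, and $\|u\|_2^2=\sum_xu(x)^2$. The letters $c,C$ denote universal constants that may change between occurrences.

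## 3 Constructing the base learner

Fix tolerances $\varepsilon,r\in(0,1/4]$ and set
$$T=\lceil r^{-2}\rceil,\qquad n=\lceil d/\varepsilon^2\rceil,\qquad N=Tn.$$
In particular $d/N\le\varepsilon^2r^2$. The learner uses three independent portions of $N$ examples, one per subsection. The seed consists of independent variables: $Z$ uniform on $(0,1)$, and $\omega_v$ uniform on $[-1/2,1/2]$ for each finite binary string $v$.

### 3.1 Average learners for an enlarged class

Let
$$\mathcal G=\{\bar h+u:\ \bar h\in\operatorname{conv}\mathcal H,\ u\text{ finitely supported},\ \|u\|_2\le1,\ 0\le\bar h+u\le1\}.$$
Split the first portion into $T$ blocks of size $n$. On block $j$, use a fixed rule to choose $g_j\in\mathcal G$ whose empirical value $\hat\nu(g_j)$ is within $\varepsilon$ of the supremum over $\mathcal G$. Define
$$\hat p=\frac1T\sum_jg_j,\qquad p(x)=\mathbb E\,g_1(x),\qquad\Delta=\sup_{g\in\mathcal G}\nu(g)-\nu^*\ge0,\qquad s=\varepsilon+\Delta.$$

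**Proposition 3.1 (Ensemble guarantees).** *Except with probability $Cr^2$, we have $\nu(\hat p)\ge\nu^*+\Delta-C\varepsilon$. Moreover,*
$$\sup_x\mathbb E(\hat p(x)-p(x))^2\le r^2,\qquad\sum_xb_x^2\,\mathbb E(\hat p(x)-p(x))^2\le Cr^2s^2.$$

The rounding can therefore afford to lose $s$, while the fluctuation on atoms is only $O(rs)$.

### 3.2 Read the phases from a prefix tree

Write $v\prec x$ if $v$ is a prefix of $x$, and let $\mu(v)$ be the mass of the points with prefix $v$. A nonempty string $v$ has a parent $v^-$ and a sibling $\bar v$. Put $\psi_\varnothing=1$ and
$$\psi_v=\min\Big\{1,\frac{8\mu(\bar v)}{\mu(v^-)+\varepsilon^2}\Big\},\qquad U(x)=\sum_{v\prec x}\psi_v\omega_v.$$
The learner computes $\hat\psi_v$ and $\hat U$ by the same formulas from the second portion.

The siblings along a branch describe disjoint sets. Hence both weight sums along a branch are at most $1+8/\varepsilon^2$, and $\hat U(x)$ involves at most $N+1$ seed variables.

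For the analysis, call $v$ *saturated* if $\psi_v=\hat\psi_v=1$. The *cell* $Q_v$ consists of the points whose longest saturated prefix is $v$. Let $Q(x)$ be the cell containing $x$, and put
$$\delta(x)=\min\{1,\ |\hat U(x)-U(x)|+|\hat p(x)-p(x)|\}.$$

**Proposition 3.2 (Stable phases and small cells).** *For every $x$, we have $\mathbb E\,\delta(x)^2\le Cr^2$ and $\mathbb E[\delta(x)\,|\nu|(Q(x))]\le Crs$. In addition,*
$$\mathbb E\sum_v\Big(\int_{Q_v}\delta\,d|\nu|\Big)^2\le Cr^2s^2.$$

### 3.3 Stop the rotation at a first passage time

For $0\le t\le1$ let
$$\hat F_t(x)=\mathbf 1\{(\hat U(x)+t)\bmod1<\hat p(x)\}.$$
With $\hat\nu$ computed on the third portion, define
$$\hat s=\varepsilon+\sup_{\mathcal G}\hat\nu-\sup_{\mathcal H}\hat\nu,\qquad\hat I(t)=\int_0^t\hat\nu(\hat F_z-\hat p)\,dz,$$
$$\hat\tau=\inf\{t\in[0,1]:\ \hat s\,(t-Z)+\hat I(t)>0\}.$$
Since $\hat I(0)=\hat I(1)=0$, we have $0<\hat\tau<1$. The output is $\hat F_{\hat\tau}$.

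Define $F_t,I,\tau$ in the same way from $U,p,\nu,s$. The function $F_\tau$ depends only on $D$ and the seed, so it is common to both runs.

**Theorem 3.3 (Comparison with the population run).** *For every $x$, we have $\mathbb P\{\hat F_{\hat\tau}(x)\ne F_\tau(x)\}\le Cr$.*

**Proposition 3.4 (Base learner).** *The algorithm uses at most $Cd/(\varepsilon r)^2$ examples. It is $(C\varepsilon,Cr)$-accurate and $Cr$-pointwise replicable.*

## 4 Repair the confidence

The following step is that of [Zha26, Section 4]. Together with Proposition 3.4, it gives the upper bound in Theorem 2.2.

**Lemma 4.1 (Rare repair).** *An $(\alpha/4,\rho/8)$-accurate, $\rho/2$-pointwise replicable learner can be made $(\alpha,\beta)$-accurate and $\rho$-pointwise replicable. This takes $C\alpha^{-2}(d+\log(1/(\beta\rho)))$ additional examples and no additional randomness.*

## 5 Shorten the seed

**Theorem 5.1 (Logarithmic seed).** *Under the assumptions of Theorem 2.2, there is an $(\alpha,\beta)$-accurate, $\rho$-pointwise replicable learner that uses $O(\log(1/(\alpha\rho)))$ fair random bits and at most*
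$$C\alpha^{-2}\big((d+\Lambda^2)\rho^{-2}+\log(1/\beta)\big)$$
*examples, where $\Lambda=\log(1/\max\{\beta,\rho\})$. At least $\log_2(1/\rho)-1$ bits are necessary at any sample size.*

The budget is optimal whenever $\beta$ or $\rho$ is fixed, and whenever $d\ge\Lambda^2$. The seed length has optimal order when $\alpha\ge\rho^{O(1)}$.

The construction chooses one threshold in each quantile cell. Fix $\gamma\in[r,1/4]$, and put $K=\lceil\varepsilon^{-1}\log(1/\gamma)\rceil$ and $N'=\lceil K^2/r^2\rceil$. Let $B$ be the least power of two with $B\ge1/(\varepsilon r)$. Draw a shared $\theta$ uniformly from $\{0,1/B,\dots,1-1/B\}$.

1. Compute $\hat p$ as in Section 3.1.
2. On $N'$ new examples, compute $\hat b$ and the empirical distribution function $\hat\Phi$ in lexicographic order. Let $\hat q$ be $\hat p+K\hat b$ clipped to $[0,1]$. Let $\hat\jmath(x)=\lfloor K\hat\Phi(x)+\theta\rfloor$.
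3. With $\hat\nu$ computed on another $N'$ examples, put
$$\hat c_j(t)=\hat\nu\big(\mathbf 1\{\hat\jmath=j\}(\mathbf 1\{t<\hat q\}-\hat q)\big),\qquad0\le j\le K,\quad0\le t<1.$$
Let $\hat\Pi_j$ be the distribution function on $[0,1]$ with density proportional to $e^{K\hat c_j(t)}$.
4. Using shared numbers $z_0,\dots,z_K\in[0,1)$, output $f(x)=\mathbf 1\{z_{\hat\jmath(x)}<\hat\Pi_{\hat\jmath(x)}(\hat q(x))\}$.

Appendix F first treats independent uniform $z_j$. It then draws the vector $z$ from a fixed list of polynomial length.

## 6 Why improper outputs are necessary

For $M\ge2$ let $\mathcal X_M=\{1,\dots,M\}\times\mathbb F_2^M\times\mathbb F_2$. Call the three entries of a point its *layer*, *address*, and *sign*. For $u,v\in\mathbb F_2^M$ and $\sigma\in\mathbb F_2$, define
$$x_k(u,v,\sigma)=\Big(k,\ (v_1,\dots,v_k,u_{k+1},\dots,u_M),\ \sigma+\sum_{i\le k}u_iv_i\Big).$$
The set $\{x_k(u,v,\sigma):1\le k\le M\}$ is a path in a two-fold cover of the butterfly network. Let $\mathcal H_*$ consist of the indicators of all these paths, on the disjoint union of the sets $\mathcal X_M$. This domain is countable.

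**Theorem 6.1 (No proper learner in dimension two).** *The class $\mathcal H_*$ has VC dimension two. Let $\alpha<1/2$, $\beta<1/4$, and $\eta>0$. For every proper $(\alpha,\beta)$-accurate learner for $\mathcal H_*$, with any finite budget and any seed, there is a finitely supported $D$ such that*
$$\mathbb P\big\{\mu\{x:A(S;\omega)(x)\ne A(S';\omega)(x)\}\ge1-2\alpha\big\}\ge\tfrac12-2\beta-\eta.$$
*Hence pointwise replicability requires $\rho\ge(1-2\alpha)(\frac12-2\beta)$. This excludes every choice of $\alpha,\beta,\rho\in(0,1/10)$.*

The dimension is the smallest possible, because every VC-one class on a countable domain has a proper learner [Zha26, Theorem 6.1]. The theorem also excludes proper *approximately* replicable learners, whose two outputs must usually agree on most of the marginal mass. Such learners exist for thresholds and in the realizable setting [HIY26].

## 7 Conclusion

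The optimal rate (1) does not depend on countability of the domain. A logarithmic seed attains it up to an additive $\Lambda^2$ in the dimension. Proper learning cannot attain any finite rate for general classes of dimension two. We have not determined whether the $\Lambda^2$ term can be removed for finite seeds.

## Appendix A. Proof roadmap and cited inputs

Appendices B and C prove Propositions 3.1 and 3.2. Appendix D combines them, and Appendix E completes Theorem 2.2. Appendix F uses Appendix B and Lemma 4.1. Appendix G is independent of the upper bounds.

Besides the Chernoff and Hoeffding inequalities, we use four known results.

**(I) VC bounds** [Hau95; BLM13, Chapter 13]. For a pointwise measurable binary class $\mathcal F$ of VC dimension at most $k\ge1$, a sample of size $n$ satisfies $\mathbb E\sup_{f\in\mathcal F}|\hat\nu(f)-\nu(f)|^2\le Ck/n$. An empirical risk minimizer on $Ca^{-2}(k+\log(1/\eta))$ examples has excess risk at most $a$, except with probability $\eta$.

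**(II) The Dvoretzky–Kiefer–Wolfowitz inequality** [Mas90]. An empirical distribution function on $n$ points satisfies $\mathbb P\{\|\hat\Phi-\Phi\|_\infty>t\}\le2e^{-2nt^2}$. This applies to lexicographic order through the Cantor embedding into $\mathbb R$.

**(III) The weighted bridge inequality** [Zha26, Lemma C.1]. For independent uniforms $V_i$ on $[0,1]$ and absolutely summable reals $d_i$,
$$\mathbb E\sup_{0\le t\le1}\Big|\sum_id_i(\mathbf 1\{V_i\le t\}-t)\Big|^2\le8\sum_id_i^2.$$

**(IV) The lower bound** [Zha26, Theorem 5.1]. The first inequality of Theorem 2.2 holds for every class on a finite domain.

## Appendix B. The enlarged ensemble

**Measurability.** Deleting the values of $u$ outside the sample preserves both membership in $\mathcal G$ and the empirical value. Shrinking $u$ slightly makes its norm constraint strict. For a fixed finite list of hypotheses, the other constraints define a rational polytope.

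The empirical supremum can therefore be taken over rational convex weights and rational values of $u$ at the sample points. This is a countable list of measurable candidates. We take the first feasible candidate within $\varepsilon$ of the supremum.

*Proof of Proposition 3.1.* For a sample of any size $k$, put
$$E_k=\sup_{h\in\mathcal H}|\hat\nu(h)-\nu(h)|+\|\hat b-b\|_2.$$
An atom $x$ contributes at most $w_x/k$ to $\mathbb E\|\hat b-b\|_2^2$. Sample points that are not atoms are almost surely distinct, and each contributes $k^{-2}$ to the squared norm. With (I) and Cauchy–Schwarz, this gives
$$\mathbb E\|\hat b-b\|_2^2\le\frac1k,\qquad\mathbb EE_k^2\le\frac{Cd}k,\qquad\sup_{g\in\mathcal G}|\hat\nu(g)-\nu(g)|\le E_k.\tag{2}$$

Let $\xi(g)=\nu^*+\Delta-\nu(g)$. Then $0\le\xi(g_j)\le2E_n+\varepsilon$, so $\mathbb E\,\xi(g_j)^2\le C\varepsilon^2$. Chebyshev's inequality for the average of the independent variables $\xi(g_j)$ proves the accuracy claim. The pointwise variance bound holds because $0\le g_j\le1$.

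For the last claim, take $g,g'\in\mathcal G$ and $h\in\mathcal H$. Let $\lambda\ge0$ be finitely supported with $\|\lambda\|_2\le1$. If $g=\bar h+u$, then
$$\frac{h+g+\lambda(g'-g)}2=\frac{h+\bar h}2+\frac{u+\lambda(g'-g)}2.$$
This function takes values in $[0,1]$, and the last summand has norm at most one. It therefore belongs to $\mathcal G$, and its $\nu$-value is at most $\nu^*+\Delta$. Taking the supremum over $h$ gives
$$\sum_x\lambda(x)\,b_x\,(g'(x)-g(x))\le\Delta+\xi(g).$$
The supremum over $\lambda$ of the left side is the norm of the positive part of $b\,(g'-g)$. Exchanging $g$ and $g'$ bounds the negative part. Thus $\|b\,(g-g')\|_2\le2\Delta+\xi(g)+\xi(g')$, and
$$\sum_xb_x^2\,\mathbb E(\hat p(x)-p(x))^2=\frac1{2T}\,\mathbb E\|b\,(g_1-g_2)\|_2^2\le Cr^2s^2.\qquad\square$$

## Appendix C. The tree phases

**Lemma C.1.** *For every $x$, we have $\mathbb E(\hat U(x)-U(x))^2\le C/(N(w_x+\varepsilon^2))$.*

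*Proof.* Fix a nonempty $v$, and write $a=\mu(\bar v)$ and $P=\mu(v^-)$. If $a=0$, both weights vanish almost surely. Otherwise use
$$\frac{\hat a}{\hat P+\varepsilon^2}-\frac a{P+\varepsilon^2}=\frac{\hat a-a}{P+\varepsilon^2}+\frac{\hat a}{\hat P+\varepsilon^2}\cdot\frac{P-\hat P}{P+\varepsilon^2}.$$
We have $\mathbb E(\hat a-a)^2\le a/N$ and $\mathbb E(\hat P-P)^2\le P/N$. The ratio $\hat a/(\hat P+\varepsilon^2)$ lies in $[0,1]$ and has conditional mean at most $a/P$ given $\hat P$. Its square therefore also has conditional mean at most $a/P$. Hence
$$\mathbb E(\hat\psi_v-\psi_v)^2\le\frac{256\,a}{N(P+\varepsilon^2)^2}.$$

Let $1=P_0\ge P_1\ge\cdots$ be the masses of the prefixes of $x$. They decrease to $w_x$. The $\omega_v$ are centered and independent of each other and of the data, so
$$\mathbb E(\hat U(x)-U(x))^2\le\frac CN\sum_{i\ge1}\frac{P_{i-1}-P_i}{(P_{i-1}+\varepsilon^2)^2}\le\frac CN\int_{w_x}^1\frac{dt}{(t+\varepsilon^2)^2}\le\frac{C}{N(w_x+\varepsilon^2)}.\qquad\square$$

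For $x'\ne x$, let $P(x,x')$ be the mass of their longest common prefix. Put $\mathcal N_x=\{x'\ne x:P(x,x')\le\varepsilon^2\}$.

**Lemma C.2.** *For every $x$, we have $\mu(\mathcal N_x)\le\varepsilon^2$ and $\mathbb E\,\mu\big(Q(x)\setminus(\mathcal N_x\cup\{x\})\big)\le C/N$.*

*Proof.* If the set $\{x'\ne x:P(x,x')\le t\}$ is nonempty, all its points extend the first prefix of $x$ with mass at most $t$. So the set has mass at most $t$. This proves the first claim.

Suppose $P=P(x,x')>\varepsilon^2$. One child of the common prefix has mass $a\ge P/2$. Let $v$ be the other child. Then $\psi_v=1$. Also $\hat\psi_v=1$ whenever $\hat a\ge3P/8$ and $\hat P\le2P$. By Chernoff's inequality, $v$ is saturated except with probability $2e^{-cNP}$.

Exactly one of $x,x'$ extends $v$, so saturation of $v$ puts them in different cells. The expectation in the statement is therefore at most
$$2\int_{x'\ne x}e^{-cNP(x,x')}\,d\mu(x')\le2\int_0^\infty cNe^{-cNt}\,t\,dt=\frac2{cN}.\qquad\square$$

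*Proof of Proposition 3.2.* Recall that $1/N\le\varepsilon^2r^2$, $\varepsilon\le s$, and $|b_x|\le w_x$. Lemma C.1 and Proposition 3.1 give
$$\mathbb E\,\delta(x)^2\le Cr^2,\qquad\sum_xb_x^2\,\mathbb E\,\delta(x)^2\le\frac CN\sum_xw_x+Cr^2s^2\le Cr^2s^2.$$
Split $Q(x)$ into $\{x\}$, its part in $\mathcal N_x$, and the remainder. On the remainder use $\delta\le1$ and Lemma C.2. This gives
$$\mathbb E[\delta(x)|\nu|(Q(x))]\le(|b_x|+\varepsilon^2)\,\mathbb E\,\delta(x)+C/N\le Crs.$$
The sum over cells equals $\int\!\int_{Q(x)}\delta(x)\delta(x')\,d|\nu|(x')\,d|\nu|(x)$. Split the inner integral in the same way. Since $\mathcal N_x$ is deterministic and $\mathbb E[\delta(x)\delta(x')]\le Cr^2$, the expectation is at most
$$\sum_xb_x^2\,\mathbb E\,\delta(x)^2+C\varepsilon^2r^2+C/N\le Cr^2s^2.\qquad\square$$

## Appendix D. Assembling the base learner

We use the following conditioning twice. Fix the first two sample portions and all $\omega_v$ with $v$ unsaturated. For saturated $v$, let $V_v$ be the sum modulo one of $\omega_{v'}$ over the saturated prefixes $v'$ of $v$, including $v$. Each sum introduces one new uniform variable, so the $V_v$ are conditionally independent and uniform. On $Q_v$,
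$$U\equiv V_v+o,\qquad\hat U\equiv V_v+\hat o\pmod1,\tag{3}$$
where $o,\hat o$ are the contributions of the unsaturated prefixes. These functions are fixed by the conditioning, and $\hat o-o=\hat U-U$. In particular, $\delta$ is fixed too.

**Lemma D.1.** *The variable $\mathcal E=(\|\hat I-I\|_\infty+|\hat s-s|)/s$ satisfies $\mathbb E\,\mathcal E\le Cr$.*

*Proof.* By (2), $\mathbb E|\hat s-s|\le2\,\mathbb EE_N\le C\varepsilon r$. Let $\tilde I(t)=\int_0^t\nu(\hat F_z-\hat p)\,dz$. Independence of the third portion gives
$$\mathbb E\|\hat I-\tilde I\|_\infty\le\int_0^1\mathbb E\big|(\hat\nu-\nu)(\hat F_z-\hat p)\big|\,dz\le N^{-1/2}\le\varepsilon r.$$

It remains to compare $\tilde I$ with $I$. The function $A_t(a)=\int_0^t((a+z)\bmod1)\,dz$ is Lipschitz and has period one in $a$. Its derivative is
$$A_t'(a)=t-\mathbf 1\{1-(a\bmod1)\le t\}.$$
The identity $\mathbf 1\{a\bmod1<p\}-p=((a-p)\bmod1)-(a\bmod1)$ shows that
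$$I(t)=\int[A_t(U-p)-A_t(U)]\,d\nu.$$
The same formula holds for $\tilde I$ with $\hat U,\hat p$.

Condition as in (3). Write $A_t(\hat U-\hat p)-A_t(U-p)$ and $A_t(\hat U)-A_t(U)$ as integrals of $A_t'$. After whole periods are discarded, each interval of integration has length at most $\delta$. Consequently
$$\tilde I(t)-I(t)=\sum_v\int A_t'(V_v+a)\,\lambda_v(da),\qquad\|\lambda_v\|\le2\int_{Q_v}\delta\,d|\nu|.$$
Here the signed measures $\lambda_v$ are fixed by the conditioning and do not depend on $t$, and $\|\cdot\|$ denotes total variation.

For each nonzero $\lambda_v$, draw $a_v$ from $|\lambda_v|/\|\lambda_v\|$, independently of everything else. Let $d_v=\pm\|\lambda_v\|$ according to the sign of $\lambda_v$ at $a_v$. The displayed sum is the expectation over $(a_v)$ of $\sum_vd_vA_t'(V_v+a_v)$. For fixed $(a_v)$, the shifted variables remain independent uniforms.

Jensen's inequality and (III) now bound the conditional expectation of $\|\tilde I-I\|_\infty^2$ by $8\sum_v\|\lambda_v\|^2$. Proposition 3.2 gives $\mathbb E\|\tilde I-I\|_\infty\le Crs$. $\square$

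Put $W(t)=t+I(t)/s$ and $G(t)=\min\{1,\max_{0\le z\le t}W(z)\}$. The function $G$ is continuous, with $G(0)=0$ and $G(1)=1$. It is the distribution function of $\tau$ when only $Z$ is random.

**Lemma D.2** (after [Zha26, Lemma C.3]). *Fix $x\in Q_v$. Condition as in (3), and also on all $V_{v'}$ with $v'\ne v$. Then $(V_v+\tau)\bmod1$ lies in a given arc of length $\ell$ with probability at most $(1+\kappa)\ell$, where $\kappa=|\nu|(Q(x))/s$.*

*Proof.* Write $G_y$ for $G$ when $V_v=y$. Shifting $y$ by $\ell$ changes $\int_0^tF_z(x')\,dz$ by at most $\ell$, and only for $x'\in Q_v$. So $\|G_y-G_{y-\ell}\|_\infty\le\kappa\ell$.

Extend $G_y$ periodically in $y$, and by $G_y(t+1)=G_y(t)+1$ in $t$. For the arc $[a,a+\ell]$ put $\phi(y)=G_y(a-y)$. Then $\phi(y+1)=\phi(y)-1$. The probability in question is
$$\int_0^1[G_y(a+\ell-y)-G_y(a-y)]\,dy\le\kappa\ell+\int_0^1[\phi(y-\ell)-\phi(y)]\,dy=\kappa\ell+\ell.\qquad\square$$

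*Proof of Theorem 3.3.* We first change the time and then the curve.

Condition on everything except $Z$. The functions defining $\hat\tau$ and $\tau$ differ uniformly by at most $s\mathcal E$. Fix $t\in[0,1]$. If $Z<G(t)-\mathcal E$, both times are less than $t$. If $Z>G(t)+\mathcal E$, both are greater than $t$. Thus $t$ lies in the closed interval between the two times with probability at most $2\mathcal E$. The map $t\mapsto\hat F_t(x)$ has at most two jumps in $(0,1)$, at positions independent of $Z$. By Lemma D.1,
$$\mathbb P\{\hat F_{\hat\tau}(x)\ne\hat F_\tau(x)\}\le4\,\mathbb E\,\mathcal E\le Cr.$$

If $\hat F_\tau(x)\ne F_\tau(x)$, then $U(x)+\tau$ is within circular distance $\delta(x)$ of $0$ or of $p(x)$. Under the conditioning of Lemma D.2, this confines $V_v+\tau$ to two fixed arcs, each of length at most $2\delta(x)$. By Proposition 3.2,
$$\mathbb P\{\hat F_\tau(x)\ne F_\tau(x)\}\le4\,\mathbb E\big[\delta(x)\big(1+|\nu|(Q(x))/s\big)\big]\le Cr.$$
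No step assumes that $x$ lies in the support of $\mu$. $\square$

*Proof of Proposition 3.4.* The budget is $3N$. Replicability follows by comparing both runs with $F_\tau$. All operations are countable sums, countable suprema, or first passage times of continuous functions, so the learner is jointly measurable.

The function $\hat s(t-Z)+\hat I(t)$ vanishes at $\hat\tau$ and is positive at points arbitrarily close on the right. Each map $t\mapsto\hat F_t(x)$ is right continuous. Taking the right derivative at $\hat\tau$ gives $\hat s+\hat\nu(\hat F_{\hat\tau}-\hat p)\ge0$. Therefore
$$\nu(\hat F_{\hat\tau})\ge\nu(\hat p)-s-|\hat s-s|-\sup_t|(\hat\nu-\nu)(\hat F_t-\hat p)|.$$

Three arcs cut a circle into at most six pieces, so $\{\hat F_t\}$ has VC dimension at most two. This class is pointwise measurable by right continuity, and it is independent of the third portion. By (I) and (2), the last two terms have expectation at most $C\varepsilon r$. Each is thus at most $\varepsilon$, except with probability $Cr$. Proposition 3.1 and $s=\varepsilon+\Delta$ now give $\nu(\hat F_{\hat\tau})\ge\nu^*-C\varepsilon$. $\square$

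## Appendix E. Repair and completion of the rate theorem

*Proof of Lemma 4.1.* Let $f$ be the given learner's output, and put $\eta=\min\{\beta/2,\rho/8\}$. On new data, train an empirical risk minimizer $h\in\mathcal H$ with excess at most $\alpha/8$, except with probability $\eta$. On further data, estimate both $R(f)$ and $R(h)$ to within $\alpha/16$, except with probability $\eta$. Return $f$ if $\hat R(f)\le\hat R(h)+\alpha/2$, and return $h$ otherwise.

If the two new steps succeed, the output has excess at most $3\alpha/4$. This proves accuracy.

If $f$ has excess at most $\alpha/4$ and the estimates are accurate, then $R(h)\ge\mathrm{OPT}$ implies $\hat R(f)-\hat R(h)\le3\alpha/8$. So each run takes the second branch with probability at most $\rho/8+\eta\le\rho/4$. The disagreement probability is at most $\rho/2+2\cdot\rho/4=\rho$. $\square$

*Proof of Theorem 2.2.* For the upper bound, apply Proposition 3.4 with $\varepsilon=c\alpha$ and $r=c\rho$, and then Lemma 4.1. The term $\log(1/\rho)$ is at most $d\rho^{-2}$.

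For the lower bound, restrict the distributions and the queries to $d$ shattered points. This gives a learner for the full class on those points, to which (IV) applies. $\square$

## Appendix F. The short-seed learner

*Proof of Theorem 5.1.*

**Step 1: accuracy with independent uniform $z_j$.** The shift from $\hat p$ to $\hat q$ is harmful only where $b_x\hat b_x<0$. There it costs at most $K|b_x\hat b_x|\le K(\hat b_x-b_x)^2$. By (2), the total cost has expectation at most $K/N'\le r^2\varepsilon$. With Proposition 3.1, this gives $\nu(\hat q)\ge\nu^*-C\varepsilon$, except with probability $Cr$.

Put $t_j=\hat\Pi_j^{-1}(z_j)$. The output is $f_{\mathbf t}(x)=\mathbf 1\{t_{\hat\jmath(x)}<\hat q(x)\}$. Given the data and $\theta$, the vector $\mathbf t$ has density proportional to $\exp(K\hat\nu(f_{\mathbf t}-\hat q))$ on the unit cube. The exponent has integral zero, so the normalizing constant is at least one by Jensen's inequality. Hoeffding's lemma for the last block gives
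$$\mathbb E\,e^{-K\nu(f-\hat q)}\le\int\mathbb E\,e^{K(\hat\nu-\nu)(f_{\mathbf t}-\hat q)}\,d\mathbf t\le e^{K^2/(2N')}\le2.$$
Thus $\nu(f)<\nu(\hat q)-\varepsilon$ has probability at most $2e^{-K\varepsilon}\le2\gamma$. The learner is $(C\varepsilon,C\gamma)$-accurate.

**Step 2: stability of the cells.** Let $\Phi$ be the distribution function of $\mu$. Define $q,j(\cdot),c_j,\Pi_j$ from $p,b,\Phi,\nu$ and the same $\theta$. Put
$$\eta=K\max\{\|\hat\Phi-\Phi\|_\infty,\ \|\hat b-b\|_2\}.$$
By (II) and (2), $\mathbb E\eta\le Cr$. For every $x'$,
$$\mathbb P\{\hat\jmath(x')\ne j(x')\}\le\mathbb E\eta+1/B\le Cr,\qquad\mathbb E|\hat q(x')-q(x')|\le r+\mathbb E\eta\le Cr.\tag{4}$$

**Step 3: stability within the query's cell.** Fix $x$, write $j=j(x)$, and consider the deterministic set
$$\mathcal A=\{x':|\Phi(x')-\Phi(x)|\le2/K,\ |b_{x'}|\le2/K\}.$$
The preimage under $\Phi$ of an interval of length $\ell$ has mass at most $\ell$ after removal of at most one atom. Hence $|\nu|(\mathcal A)\le6/K$.

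Let $\bar c_j$ be $\hat c_j$ with $\nu$ in place of $\hat\nu$. On the event $\eta\le1$, only points of $\mathcal A$ contribute to $c_j$ or $\bar c_j$. Indeed, a point that violates the first condition lies in neither version of cell $j$. A point that violates the second has $q,\hat q\in\{0,1\}$, so both integrands vanish there. On this event $K|c_j|\le6$ and $K|\bar c_j|\le6$, and
$$K\int_0^1|\bar c_j-c_j|\,dt\le K\int_{\mathcal A}\big(\mathbf 1\{\hat\jmath(x')\ne j(x')\}+2|\hat q(x')-q(x')|\big)\,d|\nu|(x').$$
The right side has expectation at most $Cr$ by (4).

The sets $\{\hat\jmath=j,\ t<\hat q\}$ are nested and independent of the last block. By (I), $\zeta=K\|\hat c_j-\bar c_j\|_\infty$ has expectation at most $Cr$. The event $\{\eta\le1,\zeta\le1\}$ thus has probability at least $1-Cr$.

On this event both exponents $Kc_j$ and $K\hat c_j$ lie in $[-7,7]$. Therefore $\Pi_j$ is $C$-Lipschitz and $\|\hat\Pi_j-\Pi_j\|_\infty\le CK\int_0^1|\hat c_j-c_j|\,dt$. Together with (4), this proves
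$$\mathbb E\big|\hat\Pi_j(\hat q(x))-\Pi_j(q(x))\big|\le Cr.\tag{5}$$

Neither (4) nor (5) involves $z$. Suppose $z$ is independent of the data and $\theta$, and each $z_j$ falls in any interval of length $\ell$ with probability at most $\ell+Cr$. Then each run agrees at $x$ with the common bit $\mathbf 1\{z_j<\Pi_j(q(x))\}$, except with probability $Cr$.

**Step 4: a short list of seeds.** Round each uniform $z_j$ down to a multiple of $1/B$. Each prediction changes with probability at most $1/B$. So the risk changes by more than $\varepsilon$ with probability at most $1/(B\varepsilon)\le r$.

On this grid, consider all sets $\{z:\sum_j\phi_j(z_j)>a\}$, where the $\phi_j$ are arbitrary real functions. They are halfspaces in the $B(K+1)$ indicators of coordinate values, so their VC dimension is at most $B(K+1)+1$. By (I) with constant labels, some list of $O(BK/r^2)$ grid points approximates the uniform probability of each such set to within $r$. Its length can be taken to be a power of two. The list depends only on $B,K,r$.

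Draw $z$ uniformly from this list. For fixed data and $\theta$, accuracy failure is one of the sets above. An interval event for one coordinate is a difference of two nested such sets. Steps 1 and 3 therefore still give $(C\varepsilon,C\gamma)$-accuracy and $Cr$-pointwise replicability. The pair $(\theta,z)$ takes $O(\log(1/(\varepsilon r)))$ bits.

**Step 5: parameters.** Take $\varepsilon=c\alpha$, $r=c\rho$, and $\gamma=c\max\{\beta,\rho\}$. The budget $N+2N'$ is at most $C(d+\Lambda^2)/(\alpha\rho)^2$. If $\beta\ge\rho$, this learner suffices. Otherwise apply Lemma 4.1.

**Step 6: necessity of the bits.** This is a standard continuity argument; see [HM25] for the general theory. Suppose $k$ fair bits are used. Put all mass on one shattered point, with label one having probability $\pi$. At $\pi=0$ and $\pi=1$ the sample is deterministic. Since $2\beta<1$, some seed value is correct at both endpoints. For that value, the probability of answering one is continuous in $\pi$, so it equals $1/2$ for some $\pi$. Hence $\rho\ge2^{-k-1}$. $\square$

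## Appendix G. The obstruction to proper learning

Symbols in this appendix follow Section 6. For fixed $u,v$, call the two paths with $\sigma=0,1$ the *strands* of $(u,v)$.

**Lemma G.1.** *If a path contains $x_k(u,v,\sigma)$ and $x_l(u,v,\sigma')$ with $k\le l$, then $\sigma=\sigma'$, and the path contains $x_i(u,v,\sigma)$ for all $k\le i\le l$. The class $\mathcal H_*$ has VC dimension two.*

*Proof.* Let the path have parameters $u',v'$. Its address in layer $k$ shows that $u'_i=u_i$ for $i>k$. Its address in layer $l$ shows that $v'_i=v_i$ for $i\le l$. So the addresses and the sign increments agree between these layers. This proves the first claim.

Three shattered points would lie on one path. Every path through the outer two would then contain the middle one, which is a contradiction.

In $\mathcal X_2$, the points $(1,00,0)$ and $(2,00,0)$ are shattered. The parameters $(u,v,\sigma)=(00,00,0)$, $(00,01,0)$, $(01,00,0)$, and $(00,00,1)$ give the four patterns. $\square$

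**Lemma G.2.** *Let $e_J$, indexed by the $m$-element subsets of $\mathbb N$, lie in the unit ball of a separable Hilbert space. Suppose*
$$|\langle e_J,e_{J'}\rangle|\le2^{-(\min J'-\max J)/2}\quad\text{whenever }\max J<\min J'.\tag{6}$$
*For every $\eta>0$ there is an infinite $\mathcal I\subseteq\mathbb N$ such that $|\langle e_J,e_{J'}\rangle|<\eta$ for all disjoint $m$-element sets $J,J'\subset\mathcal I$.*

*Proof.* We take iterated weak limits, as in [Kal07]. Weak compactness and diagonal extraction give an infinite $\mathcal I_0\subseteq\mathbb N$ along which the weak limits $e_P=\lim_{i\to\infty}e_{P\cup\{i\}}$ exist, successively for all $P$ of size $m-1,\dots,0$.

Send the elements of $J'$ to infinity in (6), largest first. This gives $\langle e_J,e_\varnothing\rangle=0$. Doing the same with $J$ gives $e_\varnothing=0$.

For nonempty $P$ put $\partial_P=e_P-e_{P\setminus\{\max P\}}$. Then $e_J$ is the sum of $\partial_P$ over the $m$ nonempty initial segments $P$ of $J$. For fixed $P$ of size less than $m$, the vectors $\partial_{P\cup\{i\}}$ tend weakly to zero along $\mathcal I_0$.

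Choose the elements of $\mathcal I$ from $\mathcal I_0$ in increasing order. Only finitely many conditions arise at each step, so we can ensure $|\langle\partial_P,\partial_{P'}\rangle|<\eta/m^2$ whenever $P,P'\subset\mathcal I$ have different maxima. Initial segments of disjoint sets have different maxima. Summing the $m^2$ terms proves the lemma. $\square$

*Proof of Theorem 6.1.* Fix a proper $(\alpha,\beta)$-accurate learner with budget $m$. We prove the bound with $3\eta$ in place of $\eta$.

**Step 1: the hard distributions.** For nonempty $\mathcal I\subseteq\{1,\dots,M\}$, let $D_{u,v,\mathcal I}$ be uniform on the points $x_k(u,v,\sigma)$ with $k\in\mathcal I$ and $\sigma\in\mathbb F_2$. Every label is one, and $\mathrm{OPT}=1/2$.

By Lemma G.1, a hypothesis with excess at most $\alpha$ misses one strand entirely. It meets the other in an interval of layers containing at least $(1-2\alpha)|\mathcal I|$ elements of $\mathcal I$. Two such hypotheses on opposite strands disagree on mass at least $1-2\alpha$.

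We may increase $m$ by ignoring examples. By (II), we can therefore assume that the sampled layers meet every such interval, except with probability $\eta$. The required $m$ depends only on $\alpha$ and $\eta$.

**Step 2: record the chosen strand.** Given $(u,v,\sigma)$ and a run, define $\chi$ as follows. Put $\chi=1$ if the output contains $x_k(u,v,\sigma)$ for some sampled layer $k$. Put $\chi=-1$ if it contains $x_k(u,v,\sigma+1)$ for some sampled layer $k$. Otherwise put $\chi=0$. Lemma G.1 makes this unambiguous.

For an $m$-element set $J\subseteq\{1,\dots,M\}$, there are $m!\,2^m$ ordered samples from the two strands with one point in each layer of $J$. Let $f_J(\omega,u,v,\sigma)$ be the average of $\chi$ over these samples. This function does not involve $\mathcal I$. It depends on $(u,v,\sigma)$ only through the points $x_k(u,v,\sigma)$ with $k\in J$, and it changes sign when $\sigma$ is flipped. Put
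$$\Gamma_M(J,J')=\mathbb E[f_Jf_{J'}],$$
where $u,v,\sigma$ are uniform and independent of $\omega$.

**Step 3: separated sets of layers decorrelate.** Suppose $k=\max J<l=\min J'$. The points in layers at most $k$ are determined by $u$, $v_{\le k}$, and $\sigma$. The points in layers at least $l$ are determined by $u_{>l}$, $v$, and the sign in layer $l$. Since both functions are odd in $\sigma$,
$$f_J=(-1)^\sigma\phi(\omega,u,v_{\le k}),\qquad f_{J'}=(-1)^{\sigma+\sum_{i\le l}u_iv_i}\,\phi'(\omega,u_{>l},v),$$
with $|\phi|,|\phi'|\le1$.

Fix $\omega$ and all coordinates outside $(k,l]$. Then $\phi$ depends only on the remaining coordinates of $u$, and $\phi'$ only on those of $v$. The matrix with entries $(-1)^{\sum_{k<i\le l}u_iv_i}$ is a Hadamard matrix of order $2^{l-k}$, so its operator norm is $2^{(l-k)/2}$. As in Lindsey's lemma, this gives $|\Gamma_M(J,J')|\le2^{-(l-k)/2}$.

**Step 4: choose the layers.** Along a subsequence of values of $M$, the kernels $\Gamma_M$ converge pointwise. The limit is positive semidefinite, with diagonal at most one. It is therefore the Gram matrix of vectors satisfying the hypotheses of Lemma G.2.

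Take a finite subset $\mathcal I$ of the set provided by that lemma, with $|\mathcal I|\ge2m^2/\eta$. For some large $M$, we have $|\Gamma_M(J,J')|<\eta$ for all disjoint $m$-element sets $J,J'\subset\mathcal I$.

**Step 5: compare two runs.** Draw $u,v,\sigma$ uniformly. Run the learner twice on $D_{u,v,\mathcal I}$ with a common seed, obtaining $\chi$ and $\chi'$.

The $2m$ sampled layers are distinct, except with probability $\eta$. Given that they are distinct and form the sets $J,J'$, the expectation of $\chi\chi'$ is $\Gamma_M(J,J')$. Hence $\mathbb E[\chi\chi']\le2\eta$, and
$$\mathbb P\{\chi\chi'=1\}\le\tfrac12(1+\mathbb E[\chi\chi'])\le\tfrac12+\eta.$$

By Step 1, with probability at least $1-2\beta-2\eta$ both outputs have excess at most $\alpha$ and $\chi\chi'\ne0$. With probability at least $\frac12-2\beta-3\eta$, they are therefore both accurate and lie on opposite strands. Some fixed pair $(u,v)$ attains this average, which proves the displayed claim of the theorem.

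Finally, average the disagreement over $x\sim\mu$ and let $\eta\to0$. This gives the bound on $\rho$. For $\alpha,\beta<1/10$ it exceeds $6/25$. $\square$
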